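# The Gain from Negative Weights in Averaging Polynomial Regression under Tilted Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the reduction in integrated mean squared error (IMSE) from negative averaging weights is a property of the regression function or an accident of the regressor distribution. We study polynomial regression on $[-1,1]$ with infeasible optimal weights. The regression function is held fixed and the regressor density, which need only be positive almost everywhere, is tilted by $e^{tz}$. If the approximation error decays at least geometrically, the relative gain from negative weights tends to zero for all tilts outside a set of Hausdorff dimension zero. If the approximation error decays as a power law and does not concentrate at the endpoints, the conclusion is reversed: the tilts at which the gain tends to zero are at least $\pi$ apart. The constant $\pi$ is sharp. Neither result imposes an ordering or a sparsity pattern on the series coefficients.

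## 1 Introduction

Averages of series estimators are usually formed with non-negative weights. Hansen (2013) showed that this restriction can be costly. In his model only every $d^{th}$ orthogonal coefficient is non-zero. Allowing negative weights then multiplies the optimal asymptotic IMSE by $d^{-\alpha/(1+\alpha)}$ if the approximation error decays like $m^{-\alpha}$, and by $1/d$ if it decays exponentially. If the coefficients decline monotonically ($d=1$), nothing is gained.

The orthogonal coefficients, however, depend on the regressor density as well as on the regression function. An odd function has no even coefficients under a symmetric density, but it may have them under an asymmetric one. For a given regression function, then, which is typical: a gain or no gain?

We answer this question for polynomial regression on $[-1,1]$. Starting from any density $f$ which is positive almost everywhere, we move the mean of the regressor by the exponential tilt $e^{tz}f(z)$. The answers under the two types of decay are opposite.

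Under exponential decay the gain is exceptional. If the approximation error falls at least geometrically, negative weights give no first-order improvement for any tilt outside a set of Hausdorff dimension zero. In Hansen's exponential model, every tilt with $0<|t|\le2$ changes the factor $1/d$ to $1$.

Under power law decay the absence of a gain is exceptional. Unless the approximation error concentrates at the endpoints, the gain cannot tend to zero at two tilts which are less than $\pi$ apart. For $g(z)=|z|$ and uniform $f$, it tends to zero exactly at the odd multiples of $\pi/2$. In particular, for such functions the common assumption of monotone coefficients can hold only at isolated tilts.

The proofs rest on one observation. At high degrees, tilting acts on the coefficient sequence as the operator $e^{tS/2}$, where $S$ is the shift. This operator fills in zeros, which removes the gain under exponential decay. It also disturbs sequences of constant modulus, which creates a gain under power law decay. All of our results concern optimal weights, and we do not study their estimation.

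Peng and Yang (2022) and Xu and Zhang (2022) compared selection with non-negative averaging for monotone coefficients. They found a gain under slow decay and none under fast decay. Cui and Yang (2026) gave necessary and sufficient conditions for that comparison with arbitrary coefficients. The closest work on negative weights, after Hansen (2013), is Peng (2024), who gave exact expressions for the constrained and unconstrained risks and examples where their rates differ. These papers take the coefficient sequence as given. We determine which outcome is generic when the regression function is given instead. The connection between exponential tilts and the Toda lattice is classical, see Moser (1975) and Van Assche (2022). We combine it with the theorem of Rakhmanov (1977, 1983).

## 2 Polynomial Regression

The observations $(y_i,z_i)$, $i=1,\dots,n$, are iid with $z_i\in[-1,1]$, conditional mean $g(z)$ and conditional variance $\sigma^2(z)$. The density of $z_i$ is

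$$f_t(z)=\frac{e^{tz}f(z)}{Z(t)},\qquad Z(t)=\int_{-1}^1e^{tz}f(z)\,dz. \tag{1}$$

The functions $g$ and $\sigma^2$ do not vary with $t$.

**Assumption 1**

1. *$f>0$ almost everywhere on $[-1,1]$.*
2. *$\int g^2f<\infty$, and $g$ is not almost everywhere equal to a polynomial.*
3. *$\sigma^2(z)$ is continuous and positive on $[-1,1]$.*

Assumption 1.1 requires no smoothness or symmetry. Assumption 1.2 makes every finite model an approximation. Assumption 1.3 allows heteroskedasticity.

Let $p_j$ be the orthonormal polynomial of degree $j$ under $f_t$, with positive leading coefficient. Define

$$b_j(t)=\mathbb E_t(gp_j),\qquad s_j(t)=\mathbb E_t(\sigma^2p_j^2).$$

Model $m$ contains the degrees $0,\dots,m-1$. Its approximation error is $r_m=\sum_{j\ge m}b_jp_j$, with mean square $\phi_m(t)=\sum_{j\ge m}b_j(t)^2$. Unless stated otherwise, an omitted argument means $t=0$.

Since $\phi_m(t)$ is a minimized squared distance and $e^{-2|t|}\le f_t/f\le e^{2|t|}$,

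$$e^{-2|t|}\phi_m\le\phi_m(t)\le e^{2|t|}\phi_m. \tag{2}$$

Thus tilting preserves the rate of decay of the approximation error.

## 3 Integrated Mean Squared Error

Let $\widehat g_m$ be the least-squares estimator in model $m$, with $\widehat g_0=0$. The averaging estimator is $\widehat g_w=\sum_{m=0}^{M_n}w_m\widehat g_m$, where the weights sum to one and $M_n\to\infty$. Its cumulative weights are $c_j=\sum_{m\le j}w_m$, so $c_j=1$ for $j\ge M_n$. Hansen's (2013) expression for the asymptotic IMSE can be written as

$$I_n(c;t)=\sum_{j\ge0}\left(c_j^2b_j(t)^2+(1-c_j)^2\frac{s_j(t)}n\right). \tag{3}$$

Let $I_n^1(t)$, $I_n^2(t)$ and $I_n^3(t)$ be the minima of (3) over single models, non-negative weights and real weights, respectively. Non-negative weights correspond to non-decreasing $c_j\in[0,1]$. The unconstrained minimizer is $c_j=s_j/(nb_j^2+s_j)$ for $j<M_n$, which gives

$$I_n^3(t)=\phi_{M_n}(t)+\sum_{j<M_n}\frac{s_j(t)b_j(t)^2}{nb_j(t)^2+s_j(t)}. \tag{4}$$

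Rounding each $c_j$ to $0$ or $1$ shows that

$$I_n^3(t)\le I_n^2(t)\le I_n^1(t)\le4I_n^2(t). \tag{5}$$

Our object is the ratio

$$\rho_n(t)=\frac{I_n^3(t)}{I_n^2(t)},$$

and we call $1-\rho_n(t)$ the gain from negative weights.

Hansen (2013) left open the justification of (3) for negative weights. We supply one conditionally on the regressors. Let $\widehat I_n^1$, $\widehat I_n^2$ and $\widehat I_n^3$ be the infima, over the same three classes, of

$$\mathbb E\left(\int(\widehat g_w-g)^2f_t\;\Big|\;z_1,\dots,z_n\right).$$

Set $\zeta_m^2=\sup_z\sum_{j<m}p_j(z)^2$.

**Theorem 1** *Fix $t$ and evaluate all quantities under $f_t$. Suppose that Assumption 1 holds, $\zeta_{M_n}^2\ln(M_n)/n\to0$, and $\sum_{m\le M_n}\zeta_m^2\phi_m=o(nI_n^2)$. Then*

$$\widehat I_n^k-I_n^k=o_p(I_n^2),\qquad k=1,2,3.$$

If $f$ is bounded away from zero, then $\zeta_m^2=O(m^2)$. In that case the conditions hold when $M_n^2\ln(M_n)/n\to0$ and either $\phi_m\asymp m^{-\alpha}$ with $\alpha\ge3$, or $\phi_m$ decays faster than every power. Where Theorem 1 applies, the ratios studied below at a fixed tilt differ by $o_p(1)$ from the corresponding ratios of conditional IMSE.

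## 4 Tilted Designs

It is convenient to rescale the coefficients as $B_j(t)=Z(t)^{1/2}b_j(t)$.

**Lemma 1** *Under Assumption 1, the following hold for each $T<\infty$, uniformly in $t,t_0\in[-T,T]$.*

*(a) As $j\to\infty$,*

$$s_j(t)\longrightarrow v=\frac1\pi\int_{-1}^1\frac{\sigma^2(z)}{\sqrt{1-z^2}}\,dz.$$

*(b) There are factors $0<R_{jk}(t,t_0)\le2^ke^T$, with $R_{jk}\to1$ as $j\to\infty$ for each $k$, such that*

$$B_j(t)=\sum_{k\ge0}R_{jk}(t,t_0)\frac{((t-t_0)/2)^k}{k!}B_{j+k}(t_0). \tag{6}$$

*(c) For each $k$ there is a constant $C_k$ such that $|B_j^{(k)}(t)|\le C_k\max_{0\le i\le k}|B_{j+i}(t)|$ for all $j$.*

Part (a) is a standard consequence of Rakhmanov's theorem. It shows that the variance increments converge, as Hansen (2013) assumed, and that their limit does not depend on the design.

Part (b) describes the effect of tilting on the coefficients. Writing $(Sx)_j=x_{j+1}$, it says that $B(t)$ is close to $e^{(t-t_0)S/2}B(t_0)$ at high degrees. This limiting operator is the same for every $f$.

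## 5 Power Law Decay

**Assumption 2**

1. *For some $0<\alpha_1\le\alpha_2$ and $C<\infty$, and all $1\le m\le\ell$,*
$$C^{-1}(m/\ell)^{\alpha_2}\le\phi_\ell/\phi_m\le C(m/\ell)^{\alpha_1}.$$
2. *$M_n/m_n\to\infty$, where $m_n=\min\{m\ge1:n\phi_m\le m\}$.*

Assumption 2.1 holds whenever $\phi_m\asymp m^{-\alpha}$ with $\alpha>0$. It restricts only tail sums of the coefficients, and includes Hansen's power law model for every $d$. Assumption 2.2 makes the largest model large relative to the order at which squared bias and variance balance.

We describe the location of the approximation error by

$$\bar z_m=\frac{\mathbb E(zr_m^2)}{\phi_m},\qquad\iota_m=\frac{\mathbb E\left((1-z^2)r_m^2\right)}{\phi_m}.$$

Thus $\iota_m\to0$ means that the error concentrates at the endpoints, and $\bar z_m\to1$ or $\bar z_m\to-1$ means that it concentrates at one of them. Define the set of tilts with no asymptotic gain,

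$$\mathcal N=\{t\in\mathbb R:\rho_n(t)\to1\}.$$

**Theorem 2** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\iota_m$ does not converge to zero, then distinct points of $\mathcal N$ are at least $\pi$ apart.*

*(b) If $\liminf_m\iota_m>0$, then for all $T,\delta>0$ there is an $\varepsilon>0$ such that for all large $n$,*

$$\min\{\rho_n(t),\rho_n(t')\}\le1-\varepsilon$$

*whenever $t,t'\in[-T,T]$ and $\delta\le|t-t'|\le\pi-\delta$.*

*(c) If $\phi_m$ is regularly varying with index $-\alpha$, then either distinct points of $\mathcal N$ are at least $\pi$ apart, or $\mathcal N=\mathbb R$. The latter occurs if and only if $0\in\mathcal N$ and $\bar z_m$ converges to $1$ or to $-1$.*

Part (a) says that $\liminf_n\rho_n(t)<1$ outside a discrete set of tilts. Part (b) is a statement about every large sample size: within an interval shorter than $\pi$, the tilts with a gain below $\varepsilon$ all lie within $\delta$ of one another.

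Part (c) completes the classification when $\phi_m\sim Am^{-\alpha}$, as in Hansen's model. For $d\ge2$ we have $0\notin\mathcal N$, so the gain can vanish only at isolated tilts. For $d=1$ we have $0\in\mathcal N$, but no tilt with $0<|t|<\pi$ is in $\mathcal N$ unless the error concentrates at a single endpoint.

The ratio can be calculated exactly when the coefficients oscillate with finitely many frequencies. Let $\lambda_1,\dots,\lambda_K$ be distinct complex numbers of modulus one, let $A_1,\dots,A_K$ be non-zero, and set

$$V_t(j)=\sum_{k=1}^KA_ke^{t\lambda_k/2}\lambda_k^j.$$

Write $\mathcal M(x)=\lim_{J\to\infty}J^{-1}\sum_{j<J}x(j)$.

**Theorem 3** *Suppose that Assumption 1 holds, $V_0$ is real, $b_j=j^{-(1+\alpha)/2}(V_0(j)+o(1))$ with $\alpha>0$, and $n/M_n^{1+\alpha}\to0$. Then for every $t$,*

$$\lim_{n\to\infty}\rho_n(t)=\frac{\mathcal M\left(|V_t|^{2/(1+\alpha)}\right)}{\mathcal M\left(V_t^2\right)^{1/(1+\alpha)}}\;\ge\;K^{-\alpha/(1+\alpha)}. \tag{7}$$

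Equality holds at $t=0$ when $V_0$ is the indicator of a residue class modulo $K$. Hansen's pattern with $d=K$ therefore gives the largest gain available with $K$ frequencies. The same pattern is extremal in the uncertainty principle of Donoho and Stark (1989).

**Corollary 1** *Let $f$ be uniform, let Assumption 1.3 hold, and let $n/M_n^4\to0$.*

*(a) If $g$ is continuous and piecewise linear with $k\ge1$ kinks, then $\lim_n\rho_n(t)$ exists and is at least $(2k)^{-3/4}$.*

*(b) If $g(z)=|z|$, then*

$$\lim_{n\to\infty}\rho_n(t)=2^{-3/4}\left(|\cos(t/2)|^{1/2}+|\sin(t/2)|^{1/2}\right). \tag{8}$$

*Here $\iota_m\to1$ and $\mathcal N=\pi/2+\pi\mathbb Z$, so the constant $\pi$ in Theorem 2 is sharp.*

*(c) If $g(z)=|z-\cos\vartheta|$ and $\vartheta/\pi$ is irrational, then for every $t$,*

$$\lim_{n\to\infty}\rho_n(t)=\frac{2^{1/4}\,\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}\simeq0.907.$$

## 6 Exponential Decay

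**Assumption 3** *There are a positive integer $d$, a constant $C$, and a positive non-increasing sequence $\psi_j$ such that*

1. *$C^{-1}\psi_j\le\phi_j-\phi_{j+d}\le C\psi_j$ for all $j$.*
2. *$\psi_{\lceil\lambda j\rceil}/\psi_j\to0$ for every $\lambda>1$.*
3. *$M_n\ge\ell_n$ for large $n$, where $\ell_n=\min\{m:n\psi_m\le1\}$.*

Assumption 3.1 permits any pattern of coefficients within a window of length $d$. Assumption 3.2 is the fast decay condition of Peng and Yang (2022), applied to these windows. Assumption 3.3 lets the models reach the noise level.

The leading case is *geometric decay*, meaning that $\phi_{j+d}\le\kappa\phi_j$ for all $j$, for some $d$ and $\kappa<1$. In this case we take $\psi_j=\phi_j$. It covers Hansen's exponential model and faster rates. Assumption 3 also covers slower rates such as $\psi_j=e^{-\sqrt j}$.

We bound the gain of unconstrained averaging over the best single model,

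$$G_n(t)=1-\frac{I_n^3(t)}{I_n^1(t)}.$$

By (5), this is at least $1-\rho_n(t)$.

**Theorem 4** *Suppose that Assumptions 1 and 3 hold, and let $T<\infty$.*

*(a) $\int_{-T}^TG_n(t)\,dt\to0$.*

*(b) There is a $C_T<\infty$ such that $\limsup_n\sum_{t\in\mathcal T}G_n(t)\le C_T$ for every finite set $\mathcal T\subset[-T,T]$. Hence $\liminf_nG_n(t)>0$ for at most countably many $t$.*

*(c) If $\ln(\psi_j/\psi_{\lceil\lambda j\rceil})/\ln j\to\infty$ for every $\lambda>1$, then $G_n(t)\to0$ for all real $t$ outside a set of Hausdorff dimension zero. This condition holds under geometric decay.*

*(d) Under geometric decay, $\int_{-T}^T\left(I_n^1(t)-I_n^3(t)\right)dt=O(1/n)$.*

Theorem 4 applies to every regression function satisfying the assumptions, including one constructed with knowledge of $f$. In Hansen's model with $d\ge2$, the difference $I_n^1-I_n^3$ is of order $\ln(n)/n$ at $t=0$. Part (d) shows that the logarithm disappears on averaging over tilts.

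For that model we can also say how small a tilt is enough to remove the gain.

**Corollary 2** *Suppose that Assumption 1 holds, $\phi_m=A\exp(-\beta\lfloor m/d\rfloor)$ with $A,\beta>0$ and $d\ge2$, and $\ln(n)/M_n\to0$. If $|t_n|\le2$ and $\ln(1/|t_n|)/\ln n\to\gamma\in[0,\infty]$, then*

$$\lim_{n\to\infty}\frac{I_n^3(t_n)}{I_n^1(t_n)}=\frac1d\left(1+\sum_{k=1}^{d-1}(1-2k\gamma)_+\right).$$

A fixed non-zero tilt has $\gamma=0$, and the limit is one. The limit is $1/d$ only when $\gamma\ge1/2$. The full gain thus requires a tilt no larger than $n^{-1/2+o(1)}$, which is about the sampling error in the mean of $z_i$.

## 7 Illustration

We take $f$ to be uniform in three examples, with $M_n$ as required above.

For $g(z)=|z|$, formula (8) gives the following values.

| $t$ | $0$ | $0.1$ | $0.5$ | $1$ | $\pi/2$ | $2$ | $\pi$ |
|---|---|---|---|---|---|---|---|
| $\lim\rho_n(t)$ | 0.595 | 0.727 | 0.881 | 0.969 | 1 | 0.983 | 0.595 |

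The same function behaves like Hansen's case $d=2$ at $t=0$ and like his case $d=1$ at $t=\pi/2$.

For $g(z)=\sqrt{1-z}$, the coefficient $b_j$ is a constant multiple of $\sqrt{2j+1}/((2j-1)(2j+1)(2j+3))$. Theorem 3 applies with $K=1$, so $\mathcal N=\mathbb R$. The endpoint exception in Theorem 2 is therefore needed.

The function $g(z)=\sin(\pi z)$ is, after rescaling, the case in Hansen's simulation where negative weights performed well. Its even coefficients are zero. Its odd coefficients satisfy $|b_j|\sim\sqrt{2j+1}\,\pi^j/(2j+1)!!$, so the decay is geometric. By (6), $B_j(t)^2/\phi_j$ tends to $1$ along odd $j$ and to $t^2/4$ along even $j$. Inequality (15) below then gives $G_n(t)\to0$ for every $t\ne0$.

## 8 Proofs

The letter $C$ denotes constants which may depend on $T$, and $L^p_{loc}$ refers to $(0,\infty)$. We set $\operatorname{sgn}0=1$.

**Proof of Theorem 1:** Write $M=M_n$. Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ be the population and sample inner products.

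We use Rudelson's matrix law of large numbers (Belloni, Chernozhukov, Chetverikov and Kato, 2015, Lemma 6.2). For $n$ iid positive semi-definite $M\times M$ matrices with norm at most $N$ and mean $Q$, the expected norm of the sample mean minus $Q$ is $O\left(N\ln M/n+(N\|Q\|\ln M/n)^{1/2}\right)$. Hence there is an $\varepsilon_n=o_p(1)$ such that, for all polynomials $u,u'$ of degree below $M$,

$$|\langle u,u'\rangle_n-\langle u,u'\rangle|+|\langle\sigma^2u,u'\rangle_n-\langle\sigma^2u,u'\rangle|\le\varepsilon_n\|u\|\|u'\|.$$

Work on the event $\varepsilon_n<1/2$, and let $\widehat p_j$ be the sample orthonormal polynomials. The sample projection $u$ of $p_j$ on lower degrees satisfies $\|u\|_n^2=\langle u,p_j\rangle_n\le\varepsilon_n\|u\|$. Thus $\max_{j<M}\|\widehat p_j-p_j\|=O(\varepsilon_n)$.

The estimator is $\widehat g_w=\sum_{j<M}(1-c_j)\langle y,\widehat p_j\rangle_n\widehat p_j$. Its integrated conditional variance is

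$$(1+O(\varepsilon_n))\sum_{j<M}(1-c_j)^2\frac{\langle\sigma^2\widehat p_j,\widehat p_j\rangle_n}n=(1+O(\varepsilon_n))\sum_{j<M}(1-c_j)^2\frac{s_j}n.$$

Up to sign, its conditional bias is

$$r_M-\widehat\Pi r_M+\sum_{j<M}c_j\widehat b_j\widehat p_j,$$

where $\widehat b_j=\langle g,\widehat p_j\rangle_n$ and $\widehat\Pi$ is the sample projection on model $M$.

Set $U_m=\sum_{k<m}\langle r_m,p_k\rangle_n^2$, so that $\mathbb EU_m\le\zeta_m^2\phi_m/n$. Then $\|\widehat\Pi r_M\|^2\le4U_M=o_p(\phi_M)$. Also, $r_M$ is orthogonal to model $M$. It follows that, uniformly over real $c$, the conditional IMSE equals $(1+o_p(1))\widetilde I_n(c)$, where $\widetilde I_n$ is (3) with $\widehat b_j$ in place of $b_j$ for $j<M$.

Next,

$$\widehat b_j=b_j\langle p_j,\widehat p_j\rangle_n+\langle r_{j+1},\widehat p_j\rangle_n.$$

The first inner product is $1+O(\varepsilon_n)$, and the square of the second is at most $2U_{j+1}$. For $c_j\in[0,1]$ the triangle inequality gives

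$$\left|\widetilde I_n(c)^{1/2}-I_n(c)^{1/2}\right|\le O(\varepsilon_n)I_n(c)^{1/2}+\Big(2\sum_{m\le M}U_m\Big)^{1/2}.$$

The last sum is $o_p(I_n^2)$. In each of the three classes, both criteria are minimized with all $c_j\in[0,1]$. The result follows from (5). ■

**Proof of Lemma 1:** The polynomials $\widetilde p_j=Z(t)^{-1/2}p_j$ are orthonormal for $e^{tz}f$ and smooth in $t$, and $B_j=\int g\widetilde p_je^{tz}f$. They satisfy

$$z\widetilde p_j=a_{j+1}\widetilde p_{j+1}+h_j\widetilde p_j+a_j\widetilde p_{j-1},$$

with $a_0=0$, $0<a_j\le1$ for $j\ge1$, and $|h_j|\le1$. Differentiating the orthonormality relations gives $\partial_t\widetilde p_j=-a_j\widetilde p_{j-1}-h_j\widetilde p_j/2$. Therefore

$$B_j'=a_{j+1}B_{j+1}+\tfrac12h_jB_j,\qquad a_j'=\tfrac12a_j(h_j-h_{j-1}),\qquad h_j'=a_{j+1}^2-a_j^2. \tag{9}$$

The last two are the Toda equations. Repeated differentiation of (9) proves (c).

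Rakhmanov's theorem states that $a_j\to1/2$ and $h_j\to0$ for any measure on $[-1,1]$ whose density is positive almost everywhere. It applies for each $t$. By (9), $a_j$ and $h_j$ are Lipschitz in $t$ with a common constant, so the convergence is uniform on $[-T,T]$.

Applying the recurrence $k$ times shows that $\mathbb E_t(z^kp_j^2)$ tends to $2^{-k}\binom k{k/2}$ for even $k$ and to zero for odd $k$. These are the moments of the arcsine law. The Weierstrass theorem then gives (a).

For (b), integrate the first equation in (9):

$$B_j(t)=e^{\frac12\int_{t_0}^th_j}B_j(t_0)+\int_{t_0}^te^{\frac12\int_{t_1}^th_j}a_{j+1}(t_1)B_{j+1}(t_1)\,dt_1.$$

Iterate this identity. The coefficient of $B_{j+k}(t_0)$ is an integral over a simplex of signed volume $(t-t_0)^k/k!$. The integrand is a product of values of $a_{j+1},\dots,a_{j+k}$ and an exponential whose exponent is at most $T\sup_{i\ge j,|t|\le T}|h_i(t)|$ in absolute value.

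Define $R_{jk}$ as $2^k$ times the average of this integrand, and set $R_{jk}=1$ if $t=t_0$. It has the stated properties. The remainder after $k$ steps is at most $C(2T)^k/k!$, because the $B_j$ are uniformly bounded. This proves (6). ■

The proof of Theorem 2 uses two lemmas. The first translates the absence of a gain into a property of the coefficients.

**Lemma 2** *Under Assumptions 1 and 2, let $|t_n|\le T$ and $\theta_n(u)=nb_{\lfloor um_n\rfloor}(t_n)^2$.*

*(a) If $\rho_n(t_n)\to1$ along a sequence, then along a subsequence $\theta_n$ converges in $L^1_{loc}$ to a positive non-increasing function.*

*(b) If $\theta_n$ converges in $L^1_{loc}$ to such a function along a sequence, then $\rho_n(t_n)\to1$ along that sequence.*

**Proof:** Assumption 2 gives $m_n\to\infty$ and $n\phi_{m_n}\asymp m_n$. By (2) and (5), $I_n^2(t_n)\asymp m_n/n$. Also, $\int_\varepsilon^\infty\theta_n$ is bounded for each $\varepsilon>0$. Below, the coefficients are evaluated at $t_n$.

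(a) Let $c$ be the optimal non-decreasing cumulative weights. Completing the square in (3),

$$\sum_{j<M_n}\frac{\left((nb_j^2+s_j)c_j-s_j\right)^2}{nb_j^2+s_j}=n\left(I_n^2-I_n^3\right)=o(m_n).$$

Set $c^n(u)=c_{\lfloor um_n\rfloor}$. The Cauchy–Schwarz inequality and Lemma 1(a) give $(\theta_n+v)c^n\to v$ in $L^1_{loc}$.

By Helly's theorem, a subsequence of $c^n$ converges pointwise to a non-decreasing function $c^\infty$. If $c^\infty(u_0)=0$, then $c^n\to0$ uniformly on $(0,u_0]$, which contradicts the previous limit. Hence $1/c^n\to1/c^\infty$ boundedly on compact sets, and $\theta_n\to\theta=v/c^\infty-v$ in $L^1_{loc}$.

The limit $\theta$ is non-increasing. For each $u$, Assumption 2.1 and (2) show that $\int_u^{Lu}\theta_n$ is bounded away from zero if $L$ is large. So $\theta(u)>0$.

(b) Let $\theta$ be the limit. Take $c_j=0$ for $j<\varepsilon m_n$, $c_j=1$ for $j>m_n/\varepsilon$, and $c_j=v/(\theta(j/m_n)+v)$ in between. These weights are non-decreasing. Using (3) and (4),

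$$\frac{nI_n^2}{m_n}\le\int_\varepsilon^{1/\varepsilon}\frac{v\theta}{\theta+v}+C(\varepsilon+\varepsilon^{\alpha_1})+o(1),\qquad\frac{nI_n^3}{m_n}\ge\int_\varepsilon^{1/\varepsilon}\frac{v\theta}{\theta+v}+o(1).$$

Now let $\varepsilon\to0$. ■

The second lemma is the source of the constant $\pi$.

**Lemma 3** *Let $(\xi_j)_{j\ge0}$ and $(\eta_j)_{j\ge0}$ take values in $\{-1,1\}$. If $e^{\tau S/2}\xi=\lambda\eta$ with $\lambda>0$ and $0<\tau<\pi$, then $S\xi=\xi$ or $S\xi=-\xi$.*

**Proof:** Set $q=\tau/4$, $x_j=\xi_j$ and $y_j=(-1)^j\eta_j$. Applying $e^{-qS}$ to both sides gives

$$(e^{qS}x)_j=\lambda(-1)^j(e^{qS}y)_j.$$

If either of $x,y$ is constant or alternating, then so is the other. By symmetry we may assume $\lambda\ge1$.

Define $\mu_j=x_jx_{j+1}$, $\nu_j=y_jy_{j+1}$ and $e_j=(-1)^jx_jy_j$. Let

$$X_j=x_j(e^{qS}x)_j=1+q\mu_j+\frac{q^2}2\mu_j\mu_{j+1}+\cdots,$$

and define $Y_j$ in the same way from $y$. Then

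$$X_j=\lambda e_jY_j,\qquad e_je_{j+1}=-\mu_j\nu_j.$$

Bounding the terms of order two and higher by $e^q-1-q$ yields

$$X_j\in[2+2q-e^q,\;e^q]\ \text{ if }\mu_j=1,\qquad X_j\in[2-e^q,\;e^q-2q]\ \text{ if }\mu_j=-1, \tag{10}$$

and likewise for $Y_j$. Since $e^q<1+2q<3$, the first interval lies above $1$ and the second lies inside $(-1,1)$. As $|X_j|\ge|Y_j|$, it follows that $\nu_j=1$ implies $\mu_j=1$.

If $\nu_j=-1$ for all $j$, then $y$ is alternating and we are done. Suppose instead that $\nu_i=1$ for some $i$. Then $\mu_i=1$, $e_i=1$ and $e_{i+1}=-1$, so $X_{i+1}Y_{i+1}\le0$. By (10) this requires $q\ge\ln2$.

For $\ln2\le q<\pi/4$, the two intervals in (10) are contained in $[1.37,2.2]$ and $[-0.2,0.63]$. Hence $\lambda=X_i/Y_i\le2.2/1.37<2$. An index with $\mu_j=1$ and $\nu_j=-1$ would give $\lambda\ge1.37/0.63>2$. Therefore $\mu=\nu$.

It follows that $X=Y$, $\lambda=1$, and $e_j$ alternates. Thus $X_j=0$ for $j=i+1,i+3,\dots$. For each such $j$ we must have $\mu_j=-1$. We must also have $\mu_{j+1}=1$, since otherwise $X_j\ge2+q^2-e^q>0$. So $\mu$ alternates from index $i+1$ onward, and

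$$0=X_{i+1}=1-q-\frac{q^2}{2!}+\frac{q^3}{3!}+\frac{q^4}{4!}-\cdots=\cos q-\sin q.$$

This is impossible for $q<\pi/4$. ■

**Proof of Theorem 2:** We begin with three preliminary facts. Write $\|x\|_m^2=\sum_{j\ge m}x_j^2$.

First, (6) and Minkowski's inequality give, uniformly in $t,t_0\in[-T,T]$,

$$\left\|B(t)-e^{(t-t_0)S/2}B(t_0)\right\|_m=o(\phi_m^{1/2}). \tag{11}$$

Second, let $\widetilde b_j=b_j1(j\ge m)$. By the recurrence and Rakhmanov's theorem, the coefficients of $zr_m$ differ from $(\widetilde b_{j-1}+\widetilde b_{j+1})/2$ by $o(\phi_m^{1/2})$ in $\ell^2$. Hence

$$\bar z_m=\frac1{\phi_m}\sum_{j\ge m}b_jb_{j+1}+o(1),\qquad\iota_m=\frac1{2\phi_m}\sum_{j\ge m}b_j(b_j-b_{j+2})+o(1). \tag{12}$$

Third, $m_n$ takes every large integer value. Indeed, $m_n=m$ when $(m-1)/\phi_{m-1}<n\le m/\phi_m$, and this interval has length at least $1/\phi_m$.

*Main step.* Suppose that along a sequence of sample sizes, $t_n\to t$ and $t_n'\to t'$ with $\tau=t'-t\in(0,\pi)$, and that $\rho_n(t_n)\to1$ and $\rho_n(t_n')\to1$. Define

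$$x_k^n(u)=\sqrt n\,B_{\lfloor um_n\rfloor+k}(t_n),\qquad y_k^n(u)=\sqrt n\,B_{\lfloor um_n\rfloor+k}(t_n').$$

These functions are bounded in $L^2[\varepsilon,\infty)$ uniformly in $n$ and $k$.

By Lemma 2(a), along a subsequence $|x_0^n|\to X$ and $|y_0^n|\to Y$ in $L^2_{loc}$, where $X$ and $Y$ are positive and non-increasing. Since $x_k^n(u)=x_0^n(u+k/m_n)$ and translation is continuous, the same limits hold for every fixed $k$. Then (11) gives, for each $i\ge0$,

$$Y\operatorname{sgn}y_i^n-X\sum_{k\ge0}\frac{(\tau/2)^k}{k!}\operatorname{sgn}x_{i+k}^n\longrightarrow0\quad\text{in }L^2_{loc}.$$

Along a further subsequence this convergence holds for all $i$ at almost every $u$.

Fix such a $u$. Every cluster point $(\xi,\eta)$ of the two sign sequences, in the product topology, satisfies $e^{\tau S/2}\xi=(Y(u)/X(u))\eta$. By Lemma 3, $S\xi=\omega\xi$ with $\omega=\pm1$. Then $Y(u)/X(u)=e^{\omega\tau/2}$, so $\omega=\omega(u)$ is measurable and does not depend on the cluster point.

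Thus $\operatorname{sgn}x_k^n-\omega^k\operatorname{sgn}x_0^n\to0$ almost everywhere, and so $x_k^n-\omega^kx_0^n\to0$ in $L^2_{loc}$. Applying (11) once more, for every real $\bar t$ and every $k\ge0$,

$$\sqrt n\,B_{\lfloor um_n\rfloor+k}(\bar t)-\omega(u)^ke^{\omega(u)(\bar t-t)/2}x_0^n(u)\longrightarrow0\quad\text{in }L^2_{loc}. \tag{13}$$

Take $\bar t=0$ and $k=0,2$. For each integer $L$,

$$\sum_{m_n\le j<Lm_n}(b_j-b_{j+2})^2=o(\phi_{m_n}).$$

The sum over $j\ge Lm_n$ is at most $CL^{-\alpha_1}\phi_{m_n}$. By (12) and the Cauchy–Schwarz inequality, $\iota_{m_n}\to0$ along the subsequence.

*Parts (a) and (b).* If two points of $\mathcal N$ are less than $\pi$ apart, the main step applies to every sequence of sample sizes. So $\iota_{m_n}\to0$, and hence $\iota_m\to0$. This proves (a). If (b) fails, compactness provides sequences $t_n,t_n'$ as in the main step, contradicting $\liminf_m\iota_m>0$.

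*Part (c).* Suppose that $t,t'\in\mathcal N$ and $0<t'-t<\pi$. Any sequence of sample sizes has a subsequence along which (13) holds and $n\phi_{m_n}/m_n\to D>0$.

By (13), $nb_{\lfloor um_n\rfloor}^2\to e^{-\omega t}X^2$ in $L^1_{loc}$. By regular variation, its integral over $[u,u']$ tends to $D(u^{-\alpha}-u'^{-\alpha})$. Hence, almost everywhere,

$$X^2=D\alpha u^{-1-\alpha}e^{\omega t},\qquad Y^2=D\alpha u^{-1-\alpha}e^{\omega t'}.$$

Fix a non-zero $t^*\in\{t,t'\}$ and let $\chi$ be its sign. Since $X$ and $Y$ are non-increasing, on a set of full measure we have $\chi\omega(u)\ge\chi\omega(u')$ whenever $1<u'/u<e^{2|t^*|/(1+\alpha)}$. By chaining, $\chi\omega$ is non-increasing on that set. So for some $u_0\in[0,\infty]$, it equals $1$ below $u_0$ and $-1$ above $u_0$.

We now exclude a switch. Define

$$W(m)=\frac\chi m\sum_{j=m}^{2m-1}\operatorname{sgn}(b_j)\operatorname{sgn}(b_{j+1}).$$

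By (13) and the positivity of $X$, if $k_n/m_n\to u>0$ then $W(k_n)\to u^{-1}\int_u^{2u}\chi\omega$.

For all large $m$, $W(m)\le1/2$ implies $W(2m)\le-1/2$. Otherwise, take a sequence of counterexamples $m=m_n$ and pass to a subsequence as above. The first inequality forces $u_0<2$, and then $W(2m_n)\to-1$, a contradiction. Consequently, either $W(2^i)>1/2$ for all large $i$, or $W(2^i)\le-1/2$ for all large $i$.

Now take any subsequence with limit $\omega$, and refine it so that $2^{i_n}/m_n\to u_1\in[1,2]$ for some integers $i_n$. For every integer $k$, the average of $\chi\omega$ over $[2^ku_1,2^{k+1}u_1]$ is $\lim_nW(2^{i_n+k})$. This gives $u_0=\infty$ in the first case and $u_0=0$ in the second. So $\omega$ is a constant, and it is the same for all subsequences.

By (13) and Lemma 2(b), every $\bar t$ is in $\mathcal N$. By (13) with $k=0,1$, the tail bound above and (12), $\bar z_m\to\omega$.

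Conversely, suppose that $0\in\mathcal N$ and $\bar z_m\to\omega\in\{-1,1\}$. By (12),

$$\|Sb-\omega b\|_m^2\le2\phi_m-2\omega\sum_{j\ge m}b_jb_{j+1}=o(\phi_m).$$

Then (11) gives $\|B(t)-e^{\omega t/2}b\|_m=o(\phi_m^{1/2})$ for each $t$. Along any sequence of sample sizes, apply Lemma 2(a) at zero and then Lemma 2(b) at $t$. This shows that $t\in\mathcal N$. ■

**Proof of Theorem 3:** By (6) and dominated convergence,

$$j^{(1+\alpha)/2}B_j(t)=\sum_{k\ge0}\frac{(t/2)^k}{k!}V_0(j+k)+o(1)=V_t(j)+o(1).$$

Set $Q=V_t^2/Z(t)$ and $N=n^{1/(1+\alpha)}$. Then $nb_j(t)^2=(j/N)^{-1-\alpha}(Q(j)+o(1))$. The mean $\mathcal M$ exists for every polynomial in $Q$, and hence for every continuous function of $Q$.

In (4), the terms outside $\varepsilon N\le j\le N/\varepsilon$ contribute $O(\varepsilon+\varepsilon^\alpha)+o(1)$ to $nI_n^3/N$. Divide the remaining range into blocks on which $j/N$ is nearly constant, and average within each block. Letting $\varepsilon\to0$ gives

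$$\frac{nI_n^3(t)}N\longrightarrow\int_0^\infty\mathcal M\left(\frac{vQ}{Q+vu^{1+\alpha}}\right)du=v^{\alpha/(1+\alpha)}\,\mathcal M\left(Q^{1/(1+\alpha)}\right)\int_0^\infty\frac{du}{1+u^{1+\alpha}}.$$

For $I_n^2$, summation by parts gives $\phi_m(t)\sim\mathcal M(Q)m^{-\alpha}/\alpha$ and

$$\sum_jc_j^2b_j(t)^2=\sum_m(c_m^2-c_{m-1}^2)\phi_m(t),\qquad c_{-1}=0.$$

The factors $c_m^2-c_{m-1}^2$ are non-negative when the weights are non-negative. Setting a fixed number of initial $c_j$ to zero preserves monotonicity and costs $O(1/n)$.

We may therefore replace $b_j(t)^2$ by $\mathcal M(Q)(j+1)^{-1-\alpha}$, and $s_j(t)$ by $v$, without changing the limit of $nI_n^2/N$. After this replacement the unconstrained minimizer is non-decreasing. So the limit is the one calculated above, with the constant $\mathcal M(Q)$ in place of $Q$. The equality in (7) follows.

Finally, $\mathcal M(V_t^2)=\sum_k|A_ke^{t\lambda_k/2}|^2$, so $Q\le K\mathcal M(Q)$ by the Cauchy–Schwarz inequality. Hence

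$$\mathcal M(Q)\le(K\mathcal M(Q))^{\alpha/(1+\alpha)}\,\mathcal M\left(Q^{1/(1+\alpha)}\right),$$

which is the inequality in (7). ■

**Proof of Corollary 1:** Let $P_j$ be the Legendre polynomial, so that $b_j=\frac12\sqrt{2j+1}\int gP_j$. For $j\ge2$ define

$$H_j=\frac1{2j+1}\left(\frac{P_{j+2}-P_j}{2j+3}-\frac{P_j-P_{j-2}}{2j-1}\right).$$

Then $H_j''=P_j$, and $H_j$ and $H_j'$ vanish at $\pm1$. For $g=|z-\cos\vartheta|$ with $0<\vartheta<\pi$, integration by parts gives $b_j=\sqrt{2j+1}\,H_j(\cos\vartheta)$.

Laplace's formula (Szegő, 1975, Theorem 8.21.2) states that

$$P_j(\cos\vartheta)=\left(\frac2{\pi j\sin\vartheta}\right)^{1/2}\cos\left((j+\tfrac12)\vartheta-\tfrac\pi4\right)+O(j^{-3/2}).$$

Therefore

$$b_j=-\frac{2\sin^{3/2}\vartheta}{\sqrt\pi\,j^2}\cos\left((j+\tfrac12)\vartheta-\tfrac\pi4\right)+O(j^{-3}).$$

Theorem 3 applies with $\alpha=3$ and the two frequencies $e^{\pm i\vartheta}$. Part (a) follows by linearity, with $K=2k$.

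For a single kink, $V_t(j)$ is proportional to $\cos\left((j+\frac12)\vartheta-\frac\pi4+\frac t2\sin\vartheta\right)$. When $\vartheta=\pi/2$ this is $\cos(j\pi/2+t/2)$, which gives (8). By strict concavity, (8) equals one exactly when $|\cos(t/2)|=|\sin(t/2)|$. Also $b_{j+2}=-b_j+O(j^{-3})$, so $\iota_m\to1$ by (12). This proves (b).

When $\vartheta/\pi$ is irrational, equidistribution shows that (7) equals $2^{1/4}\pi^{-1}\int_0^\pi|\cos u|^{1/2}du$. This proves (c). ■

The proof of Theorem 4 uses the fact that no coefficient can be small at many separated tilts. Set $F_j(t)=B_j(t)/\psi_j^{1/2}$.

**Lemma 4** *Under Assumptions 1 and 3.1, for each $T$ there is an integer $L$ with the following property. For all $j\ge L$ and $0<\varepsilon\le1$, the set $\{|t|\le T:|F_j(t)|\le\varepsilon\}$ is covered by $L$ intervals of length $L\varepsilon^{1/L}$.*

**Proof:** We have $|b_{j+k}|\le C\psi_j^{1/2}$ for all $k\ge0$. By Lemma 1(b) and (c), $F_j$ and each of its derivatives are bounded on $[-T,T]$ uniformly in $j$.

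Any sequence $j\to\infty$ has a subsequence along which $b_{j+k}/\psi_j^{1/2}\to x_k$ for all $k$. The $x_k$ are bounded, and $\sum_{k<d}x_k^2>0$ by Assumption 3.1. By (6) and the Arzelà–Ascoli theorem, $F_j$ converges with all its derivatives to

$$F(t)=\sum_{k\ge0}x_k\frac{(t/2)^k}{k!},$$

which is a non-zero entire function. Hence there is an integer $K$ such that

$$\max_{0\le k\le K}|F_j^{(k)}(t)|\ge1/K\qquad\text{for all }j\ge K,\ |t|\le T.$$

Otherwise some limit $F$ would vanish at a point together with all its derivatives.

The rest is the standard argument for sublevel sets. Split $[-T,T]$ into finitely many intervals, not depending on $j$, so short that on each of them $|F_j^{(k)}|\ge1/(2K)$ for some $k\le K$. Let $\varepsilon<1/(2K)$. An interval with $k=0$ does not meet the set.

Suppose that an interval with $k\ge1$ contains $k+1$ points of the set at mutual distances at least $\delta$. The mean value theorem for divided differences gives

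$$\frac1{2K\,k!}\le(k+1)\varepsilon\delta^{-k}.$$

This fails for $\delta=3K(K+1)!\,\varepsilon^{1/K}$. So within that interval the set is covered by $k$ intervals of length $2\delta$. Enlarging $L$ handles $\varepsilon\ge1/(2K)$. ■

**Proof of Theorem 4:** Write $\ell=\ell_n$, which diverges. For large $j$ we have $\psi_{2j}\le\psi_j/4$, so $\sum_{j\ge m}\psi_j\le2m\psi_m$ for large $m$. Taking $m=\lceil\lambda\ell\rceil$ gives

$$\sum_{j\ge\ell}\psi_j\le(\lambda-1+o(1))\,\ell\psi_\ell$$

for every $\lambda>1$. Hence $n\phi_\ell(t)=o(\ell)$ uniformly in $|t|\le T$.

Bound $I_n^1$ above by the IMSE of model $\ell$, and bound $I_n^3$ below by the terms $j<\ell$ in (4). The $s_j$ are bounded above and away from zero, so

$$n\left(I_n^1(t)-I_n^3(t)\right)\le n\phi_\ell(t)+C\sum_{j<\ell}\frac1{1+n\psi_jF_j(t)^2}. \tag{14}$$

The same two bounds show that $G_n(t)$ is at most $C/\ell$ times the right-hand side of (14).

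Fix $\delta\in(0,1)$. Define

$$\Lambda_j=\frac{\psi_j}{\psi_{\lceil(1+\delta)j\rceil}},\qquad\mathcal A_j=\left\{|t|\le T:|F_j(t)|\le\Lambda_j^{-1/4}\right\}.$$

Then $\Lambda_j\to\infty$. For large $n$ and $j\le(1-\delta)\ell$, we have $\lceil(1+\delta)j\rceil<\ell$, and so $n\psi_j\ge\Lambda_j$. For such $j$, the summand in (14) is at most $\Lambda_j^{-1/2}$ unless $t\in\mathcal A_j$. Thus, uniformly in $|t|\le T$,

$$G_n(t)\le o(1)+C\delta+\frac C\ell\sum_{j<\ell}1(t\in\mathcal A_j), \tag{15}$$

where $C$ does not depend on $\delta$.

(a) By Lemma 4, the Lebesgue measure of $\mathcal A_j$ tends to zero. Integrate (15) and let $\delta\to0$.

(b) For large $j$, each covering interval in Lemma 4 contains at most one point of $\mathcal T$. So $\mathcal A_j$ contains at most $L$ such points. Sum (15) over $\mathcal T$ and let $\delta\to0$ to obtain the bound $CL$.

(c) Under the stated condition, $\Lambda_j$ grows faster than every power of $j$. Hence $\sum_jL\left(L\Lambda_j^{-1/(4L)}\right)^a<\infty$ for every $a>0$, and $\limsup_j\mathcal A_j$ has Hausdorff dimension zero. Outside this set, (15) gives $\limsup_nG_n(t)\le C\delta$. Take the countable union of these sets over rational $\delta$ and integer $T$. Under geometric decay, $\Lambda_j$ grows at least exponentially.

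(d) Here $n\phi_\ell(t)\le e^{2T}$, and $n\psi_j\ge\kappa^{-\lfloor(\ell-1-j)/d\rfloor}$ for $j<\ell$. For $j\ge L$ and $\Lambda\ge1$, Lemma 4 gives

$$\int_{-T}^T\frac{dt}{1+\Lambda F_j(t)^2}\le2T\Lambda^{-1/2}+L^2\Lambda^{-1/(4L)}.$$

With $\Lambda=n\psi_j$, the integral of (14) is bounded by a constant plus a convergent geometric series. ■

**Proof of Corollary 2:** The coefficient $b_j$ is non-zero exactly when $d$ divides $j+1$, and the non-zero coefficients decrease in modulus. Let $k(j)\in\{0,\dots,d-1\}$ be the least $k$ with $b_{j+k}\ne0$.

Take $t_0=0$ and $|t|\le2$ in (6). The later terms have total modulus at most that of term $k(j)$, multiplied by

$$\sum_{i\ge1}\frac1{(di)!}+o(1)\le\cosh(1)-1+o(1).$$

Since $\cosh(1)-1<1$, we obtain, uniformly in $|t|\le2$ for large $j$,

$$b_j(t)^2\asymp t^{2k(j)}e^{-\beta\lfloor j/d\rfloor},$$

where $t^0=1$.

For $x\ge0$,

$$\sum_{i\ge0}\frac{xe^{-\beta i}}{1+xe^{-\beta i}}=\frac{(\ln x)_+}\beta+O(1).$$

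Apply this in (4) to each residue class, using $s_j\to v$ and $n\phi_{M_n}(t_n)\to0$. We find

$$nI_n^3(t_n)=\frac v\beta\sum_{k=0}^{d-1}\left(\ln(nt_n^{2k})\right)_++o(\ln n).$$

By (2), $\phi_m(t_n)\asymp e^{-\beta m/d}$. Minimizing $n\phi_m(t_n)+\sum_{j<m}s_j(t_n)$ over $m$ gives $nI_n^1(t_n)\sim dv\ln(n)/\beta$. The result follows on taking the ratio. ■
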